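# Discovering Frequent Sets from Data Streams with CPU Cost Additive in Sample Size and Output Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stream outruns the processor, a frequent set miner must shed load and settle for approximate supports. In the worst case, existing guarantees multiply the number of frequent itemsets by the number of transactions kept. We replace this product by a sum. Consider a time-based sliding window over a stream fixed in advance, with at most $\ell$ items per transaction and no charge for transactions shed unread. Our algorithm estimates the supports of all itemsets within $\pm\eta$, with probability $1-\delta$ per request. It spends $\tilde O(1/\eta^2)$ operations per time slot and $\tilde O(1/\eta^2+K)$ per request. Here $K$ is the number of itemsets listed, each of which has support at least $\eta/2$, and $\tilde O$ hides a polynomial in $\ell$ and in logarithms. Neither term can be avoided. For a threshold $\sigma$ and an error $\epsilon\le\sigma/2$, a request costs $\tilde O(1/\epsilon^2+\min\{(\sigma/\epsilon)^2F,\,2^\ell/\sigma\})$, where $F$ counts the itemsets of support at least $\sigma-\epsilon$. For $\sigma\le1/6$ this is worst-case optimal up to the hidden factors.

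## 1 Introduction

Transaction streams arrive at rates that the mining system cannot control, and their frequent sets are useful only if they are delivered on time. A transaction with $\ell$ items supports $2^\ell-1$ itemsets, so even a moderate arrival rate can exhaust the CPU. The usual remedy is *load shedding*: most transactions are dropped, and supports are estimated from the rest.

Dang et al. (2007) analyzed this remedy for time-based sliding windows. Their main theorem states that, with probability $1-\delta$, the support of a given itemset is underestimated by at most $\gamma+\epsilon$, the sum of a pruning error and a sampling error. For supports up to $p$, their algorithm processes at least $2p\ln(2/\delta)/\epsilon^2$ transactions per time slot. Each of them increments the counter of every tracked itemset it contains.

Later work found sample sizes that serve all itemsets at once (Chakaravarthy et al. 2009, Riondato & Upfal 2014). The sample is then passed to an exact miner, whose guaranteed time per itemset grows linearly with the sample (Uno et al. 2004). To our knowledge, the best general bound for $F$ frequent itemsets and error $\epsilon$ has therefore remained the product $\tilde O(F/\epsilon^2)$.

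In this paper, we show that the two costs can be added instead. Assume that the stream is fixed in advance, that transactions have at most $\ell$ items, and that no item has support above $p$ (the choice $p=1$ is always valid). We obtain a two-sided error $\eta$ for all itemsets simultaneously, at a cost of

$$\tilde O\big(p/\eta^2+\text{number of itemsets listed}\big)$$

for one time slot and one request. Every listed itemset has support at least $\eta/2$. Beyond the cost of the sample, the work per itemset is thus polynomial in $\ell$ and $\log(1/(\eta\delta))$. The algorithm runs FP-growth on intersections of random pairs of transactions and takes square roots of the counts. We also treat errors much smaller than the support threshold, and we prove lower bounds.

Section 2 states the problem. Section 3 gives the shedding scheme, the algorithm and its analysis. Section 4 covers small errors, lower bounds and adaptation to a given CPU capacity. Section 5 discusses related work, and Section 6 concludes.

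## 2 Problem Definition

A stream $\mathcal{DS}$ is a sequence of transactions. Each is a set of at most $\ell$ items from a finite ordered set $I$ of any size. The stream is arbitrary, but it does not depend on the random choices of the algorithm. Time is divided into slots, each receiving at most $n_{\max}$ transactions, where $n_{\max}\ge2$. The window $\mathcal{SW}$ consists of the $n_w\ge1$ transactions of the last $k$ slots, including the current one.

Itemsets are nonempty. The *true support* $s_T(X)$ is the fraction of $\mathcal{SW}$ that contains $X$, and $F(\tau)$ is the number of itemsets with $s_T(X)\ge\tau$. We are given $\ell$ and parameters

$$0<2\epsilon\le\sigma\le p\le1,\qquad 0<\delta<1,$$

where $p$ bounds the support of every item in the window. A *$(\sigma,\epsilon)$-report* is a list of itemsets with estimates $s_E$ such that:

1. every $X$ with $s_T(X)\ge\sigma$ is listed;
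2. no $X$ with $s_T(X)<\sigma-\epsilon$ is listed;
3. $|s_E(X)-s_T(X)|\le\epsilon$ for every listed $X$.

This is the absolute $\epsilon$-close approximation of Riondato & Upfal (2014). We put $s_E(X)=0$ for unlisted itemsets.

An item occupies one word, and arithmetic operations and random draws have unit cost. The number of arrivals is known at all times. As in the capacity constraint of Dang et al. (2007), a transaction shed unread is not charged. The notation $\tilde O$ hides a fixed polynomial in $\ell$, $\log(1/(\epsilon\delta))$ and $\log(kn_{\max})$. The objective is to produce a report on request with as little CPU as possible, counting both the work per slot and the work per request.

## 3 Approximate Frequent Sets at Additive CPU Cost

### 3.1 Workload Estimation

The average number of frequent itemsets in a transaction is

$$L=\sum_{X:\,s_T(X)\ge\sigma}s_T(X),\qquad\text{so}\qquad \sigma F(\sigma)\le L\le pF(\sigma).$$

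Counting them in $p/\epsilon^2$ sampled transactions takes $Lp/\epsilon^2$ increments in expectation. For example, let $\sigma=2\epsilon\le1/2$, let there be $\ell$ items with $2^\ell=\epsilon^{-2}$, and let half of the transactions contain them all. Counting then costs $\Omega(\epsilon^{-4})$, whereas our bound is $\tilde O(\epsilon^{-2})$.

The saving has two sources. First, an itemset of support $s$ lies in the intersection of two random transactions with probability $s^2$. Among $\tilde O(1/\epsilon^2)$ intersections, the square root of its count determines $s$ within $\epsilon$, whatever $s$ is. The support threshold becomes a count of only $\tilde O((\sigma/\epsilon)^2)$. Second, we show that on these intersections the amortized work of FP-growth per itemset is governed by this small threshold, even for itemsets whose own counts are huge.

### 3.2 Probabilistic Technique to Shed Load

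Set

$$\lambda=2\ln\frac{2^{\ell+11}}{\epsilon^2\delta},\qquad N=\Big\lceil\frac{200p\lambda}{\epsilon^2}\Big\rceil,\qquad \xi=2^{\ell+1}Ne^{-\lambda}. \tag{1}$$

Then $\lambda\ge5$ and $N\ge\ell$. Since $N\le201\lambda/\epsilon^2$ and $\lambda\le e^{\lambda/2}$, we have $\xi\le402\delta/2048<\delta/5$.

We use the Chernoff bound in a square-root form (cf. Okamoto 1959).

**Lemma 1** *If $Z$ is a sum of independent indicator variables and has mean $m$, then*

$$\Pr\{|\sqrt Z-\sqrt m|>\sqrt\lambda\}\le2\min(1,m)\,e^{-\lambda}.$$

*Proof.* Suppose $m\ge1$. For $y>0$ we have $\mathbb E\,y^Z\le e^{m(y-1)}$. Given $z>0$, put $y=\sqrt{z/m}$. Markov's inequality bounds $\Pr\{Z\ge z\}$ when $z\ge m$, and $\Pr\{Z\le z\}$ when $z\le m$, by

$$e^{m(y-1)-z\ln y}\le e^{m(y-1)-z(1-1/y)}=e^{-(\sqrt z-\sqrt m)^2}.$$

Take $\sqrt z=\sqrt m\pm\sqrt\lambda$, noting that the lower deviation is impossible if $m\le\lambda$.

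If $m<1$, a deviation requires $Z\ge z$, where $z=\lfloor\lambda\rfloor+1\ge6$. This has probability at most $m^z/z!\le me^{-z}\le me^{-\lambda}$. □

**Shedding.** We divide each slot into blocks, called *condows* after Dang et al. (2007). Here their sizes double: condow $g=0,1,\dots$ covers arrival positions $2^g,\dots,2^{g+1}-1$. When the first transaction of a condow arrives, we draw a list of $N$ independent uniform positions in that condow. Using a sorted copy of the list, we keep the transactions at those positions and shed all others. A position at which nothing has arrived stands for the empty transaction. Condows are discarded when their slot expires.

A slot opens at most $1+\log_2n_{\max}$ condows, so it always costs

$$O\big(N(\ell+\log N)\log n_{\max}\big)=\tilde O(p/\epsilon^2) \tag{2}$$

operations. The window occupies $O(k\ell N\log n_{\max})$ words.

**Drawing a sample.** Let $n^*$ be the total number of positions in the opened condows of the window, and let $\rho=n_w/n^*$. Doubling ensures that $1/2<\rho\le1$. On a request we repeat the following $N$ times: choose a condow with probability proportional to its size, and take the next entry of its list not yet used for this request. No list can run out. With binary search on running totals of the condow sizes, this costs $O(N\log(kn_{\max}))$.

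The result $\mathcal S$ consists of $N$ independent uniform draws from the $n^*$ positions. Let $n_X$ be the number of its members that contain $X$, and put $s_S(X)=n_X/(\rho N)$.

**Lemma 2** *With probability at least $1-\xi$,*

$$|s_S(X)-s_T(X)|\le\epsilon/4\quad\text{for all itemsets }X. \tag{3}$$

*When (3) holds, the following sums over single items satisfy*

$$\sum_as_S(a)\le2\ell,\qquad\sum_as_S(a)^2\le9\ell p/4. \tag{4}$$

*Proof.* We have $\mathbb E\,n_X=\rho Ns_T(X)$ and $\sum_X\mathbb E\,n_X\le2^\ell N$. By Lemma 1, except with probability $\xi$, every $X$ satisfies

$$\big|\sqrt{s_S(X)}-\sqrt{s_T(X)}\big|\le\beta:=\sqrt{\lambda/(\rho N)}\le\frac{\epsilon}{10\sqrt p}.$$

Then $|s_S(X)-s_T(X)|\le2\beta\sqrt p+\beta^2\le\epsilon/5+\epsilon^2/(100p)\le\epsilon/4$. The first bound in (4) follows from $\sum_an_a\le\ell N$. The second follows from the first and from $s_S(a)\le p+\epsilon/4\le9p/8$. □

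### 3.3 The Algorithm

Put

$$\kappa=4\sqrt\lambda/\epsilon,\qquad\theta=\kappa^2(\sigma-\epsilon/2)^2,\qquad\text{so that}\qquad36\lambda\le\theta\le16\lambda(\sigma/\epsilon)^2. \tag{5}$$

Itemsets are grouped by their least item $a$, and pairs are drawn among the sampled transactions containing $a$. This avoids spending time on empty intersections. A *base* is a collection of distinct sets with positive integer weights. The procedure Grow is FP-growth (Han et al. 2000), with the items sorted anew in every call.

**Algorithm 1.** Report the frequent sets of the current window.

*Input:* the stored condows and the parameters in (1) and (5).
*Output:* a list of itemsets with estimated supports.

1. Draw $\mathcal S$. For each item $a$ occurring in it, form the list $\mathcal S_a$ of members containing $a$, and perform steps 2–4.
2. Let $h=\kappa^2s_S(a)^2$. Let $h'=\lfloor h\rfloor+1$ with probability $h-\lfloor h\rfloor$, and $h'=\lfloor h\rfloor$ otherwise.
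3. Form a multiset $D_a$ of $h'$ independent sets $\{b\in t\cap t':b\ge a\}$, where $t,t'$ are drawn uniformly from $\mathcal S_a$ with replacement.
4. If $h'\ge\theta$, call Grow$(\{a\},B)$. The base $B$ is $D_a$ with $a$ deleted from each set and equal sets merged.

*Procedure* Grow$(X,B)$:

5. List $X$ with $s_E(X)=\sqrt w/\kappa$, where $w$ is the total weight of $B$.
6. For each item occurring in $B$, total the weights of the sets containing it. Call the item *live* if its total is at least $\theta$.
7. Number the live items $b_1,\dots,b_d$ in nondecreasing order of their totals.
8. Insert the live items of each set of $B$ into a prefix tree, in decreasing order of index. Each tree node records the weight passing through it.
9. For $j=1,\dots,d$, call Grow$(X\cup\{b_j\},B_j)$. The base $B_j$ has one set for each tree node labelled $b_j$. That set consists of the labels above the node, and it carries the node's weight.

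### 3.4 Error and Workload Analysis

For an itemset $X$ with least item $a$, let $c(X)$ be the number of members of $D_a$ containing $X$. It is zero if $a$ does not occur in $\mathcal S$. Given $\mathcal S$, the count $c(X)$ is a sum of independent indicators with mean

$$h\,(n_X/n_a)^2=\kappa^2s_S(X)^2.$$

At most $2^\ell N$ itemsets have $n_X>0$, and all others have $c(X)=0$. By Lemma 1, except with probability $\xi$,

$$\big|\sqrt{c(X)}-\kappa s_S(X)\big|\le\sqrt\lambda\quad\text{for all itemsets }X. \tag{6}$$

If (3) holds, then by (4) the total number of intersections is

$$M=\sum_a|D_a|\le\ell N+\kappa^2\cdot9\ell p/4\le2\ell N. \tag{7}$$

The calls of Grow form a forest. We name each call by its itemset $X$ and write $B_X$ for its base. For the analysis, we attach to it a set $U_X$ of *available items*. A root $\{a\}$ has $U_{\{a\}}=\{b:b>a\}$. The child $X_j=X\cup\{b_j\}$ of $X$ has $U_{X_j}=\{b_{j+1},\dots,b_d\}$.

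**Lemma 3** *Algorithm 1 lists exactly the itemsets with $c(X)\ge\theta$, each once, with $s_E(X)=\sqrt{c(X)}/\kappa$. Every call has $1\le|B_X|\le c(X)$. After drawing $\mathcal S$, the algorithm takes*

$$O\Big(\ell\log(N+M)\Big(\ell N+M+\sum_X|B_X|\Big)\Big)$$

*operations.*

*Proof.* In the tree rooted at $\{a\}$, we claim that $B_X$ consists of the distinct sets $R\cap U_X$ with $R\in D_a$ and $X\subseteq R$, weighted by multiplicity. This holds at the root. The prefix-tree nodes labelled $b_j$ correspond one-to-one to the distinct sets $Y\cap U_{X_j}$ with $b_j\in Y\in B_X$, so the claim passes to the children.

Hence $B_X$ has total weight $c(X)$, and the total of an item $b\in U_X$ is $c(X\cup\{b\})$. In particular, every call has $c(X)\ge\theta$. Conversely, suppose $\varnothing\ne Y\subseteq U_X$ and $c(X\cup Y)\ge\theta$. All items of $Y$ are then live, and the one of least index determines the unique child whose subtree can list $X\cup Y$. Induction on $|Y|$ shows that it is listed once.

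With balanced search trees, steps 1–4 cost $O(\ell(N+M)\log(N+M))$, and steps 5–8 cost $O(\ell|B_X|\log(N+M))$. If tree nodes with equal labels are linked, $B_j$ is read off in $O(\ell|B_j|)$ operations, which we charge to the child. □

It remains to bound $\sum_X|B_X|$. Let $K$ be the number of itemsets listed, which is also the number of calls. A call is *wide* if it is a root or if $|U_X|>4\ell^2$, and *narrow* otherwise. The available items shrink along every path, so all descendants of a narrow call are narrow. We charge the narrow calls to the output and the wide calls to the sample.

**Lemma 4** $\displaystyle\sum_{X\text{ narrow}}|B_X|\le5\ell^3\theta K.$

*Proof.* The sets $Y\in B_X$ are of three kinds.

- At most one is empty.
- Some contain an item that is not live. Such an item lies in fewer than $\theta$ sets, so there are at most $\theta|U_X|$ sets of this kind.
- The others are nonempty and consist of live items. If $b_j$ is the item of least index in $Y$, then $Y\setminus\{b_j\}\in B_{X_j}$. The map $Y\mapsto(j,Y\setminus\{b_j\})$ is injective.

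Therefore

$$|B_X|\le1+\theta|U_X|+\sum_j|B_{X_j}|.$$

For narrow $X$, induction bounds $|B_X|$ by $1+4\ell^2\theta\le5\ell^2\theta$ times the number of calls in the subtree of $X$. A listed itemset has at most $\ell$ items, so each call belongs to at most $\ell$ subtrees. Summing gives the lemma. □

The next lemma uses the fact that the counts behave like *squares* of supports.

**Lemma 5** *If (6) holds, then* $\displaystyle\sum_{X\text{ wide}}|B_X|\le2M.$

*Proof.* Write $u(X)=\sqrt{c(X)}$. Every call has $u(X)\ge\sqrt\theta\ge6\sqrt\lambda$, so (6) gives

$$\tfrac56u(X)\le\kappa s_S(X)\le\tfrac76u(X).$$

Let $X_1,\dots,X_d$ be the children of $X$. A sampled transaction contains at most $\ell$ of them, and contains none unless it contains $X$. Thus $\sum_js_S(X_j)\le\ell s_S(X)$, and

$$\sum_ju(X_j)\le\tfrac75\ell\,u(X). \tag{8}$$

A wide child $X_j$ has more than $4\ell^2$ later siblings. By step 7, each of them has a value of $u$ at least $u(X_j)$. So (8) gives $u(X_j)\le\frac{7}{20\ell}u(X)$. Using (8) again,

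$$\sum_{X_j\text{ wide}}c(X_j)\le\frac7{20\ell}u(X)\cdot\frac75\ell\,u(X)<\frac12c(X).$$

The parent of a wide call is wide. Hence the total of $c$ over the wide calls at least halves from each depth to the next. At the roots this total is at most $M$. The lemma follows because $|B_X|\le c(X)$. □

**Theorem 1** *In the setting of Section 2, every slot costs $\tilde O(p/\epsilon^2)$ operations. At any fixed request time, with probability at least $1-\delta$, Algorithm 1 returns a $(\sigma,\epsilon)$-report of $K\le F(\sigma-\epsilon)$ itemsets, and the number of operations it takes is*

$$O\Big(N\log(kn_{\max})+\ell^2\lambda\log N\Big(\frac p{\epsilon^2}+\ell^2\frac{\sigma^2}{\epsilon^2}K\Big)\Big)=\tilde O\Big(\frac p{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}K\Big).$$

*Proof.* The cost of a slot is (2). With probability at least $1-2\xi\ge1-\delta$, both (3) and (6) hold. Since $\sqrt\lambda/\kappa=\epsilon/4$, they give

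$$\big|\sqrt{c(X)}/\kappa-s_T(X)\big|\le\epsilon/2\quad\text{for all }X.$$

By Lemma 3, $X$ is listed exactly when $\sqrt{c(X)}/\kappa\ge\sigma-\epsilon/2$. The three conditions of a report follow.

Lemmas 4 and 5 and inequality (7) give $\sum_X|B_X|\le4\ell N+5\ell^3\theta K$. Substitute this into Lemma 3, use (5) and $M\le2N^2$, and add the cost of drawing $\mathcal S$. □

**Theorem 2** *In the setting of Section 2, let $0<\eta\le p$ and take $\sigma=\eta$, $\epsilon=\eta/2$. Every slot costs $\tilde O(p/\eta^2)$ operations. At any fixed request time, with probability at least $1-\delta$,*

$$|s_T(X)-s_E(X)|\le\eta\quad\text{for all itemsets }X\text{ simultaneously},$$

*and the request costs $\tilde O(p/\eta^2+K)$ operations, where $K\le F(\eta/2)$ is the number of itemsets listed.*

*Proof.* Apply Theorem 1. A listed itemset has error at most $\eta/2$. An unlisted one has $s_E(X)=0$ and $s_T(X)<\eta$. □

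The parameter $\eta$ plays the role of the total error $\gamma+\epsilon$ in Theorem 2 of Dang et al. (2007). The guarantee is now two-sided and simultaneous, and the sample size is no longer multiplied by the load $L$.

## 4 Optimality Results

### 4.1 Errors Far Below the Threshold

The factor $(\sigma/\epsilon)^2$ in Theorem 1 is large when $\epsilon\ll\sigma$. A second miner removes it from the worst-case bound. It covers the frequent itemsets by a few *pilot* transactions and counts all subsets of a pilot together. An itemset that is first covered late must be rare, so later pilots need fewer draws.

**Algorithm 2.** Draw $\mathcal S$. For each item $a$ with $q=s_S(a)\ge\sigma/2$, put $J=\lceil2\lambda q/\sigma\rceil$ and do the following for $j=1,\dots,J$.

1. Draw a pilot $V_j$ and $N_j=\lceil400\lambda^2q^2/(j\epsilon^2)\rceil$ further transactions, independently and uniformly from $\mathcal S_a$.
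2. For each $Y\subseteq V_j$, let $G(Y)$ be the number of these $N_j$ transactions whose intersection with $V_j$ is $Y$.
3. For each $b\in V_j$ in turn, add $G(Y\cup\{b\})$ to $G(Y)$ for all $Y\subseteq V_j\setminus\{b\}$. This is the fast zeta transform (Yates 1937). Afterwards, $G(X)$ counts the transactions containing $X$.
4. For each $X\subseteq V_j$ that has least item $a$ and lies in none of $V_1,\dots,V_{j-1}$, compute the estimate $qG(X)/N_j$. List $X$ if the estimate is at least $\sigma-\epsilon/2$. A dictionary records the itemsets already met.

**Theorem 3** *In the setting of Section 2, run Algorithms 1 and 2 alternately on the same sample, and return the list of the first to finish. At any fixed request time, with probability at least $1-\delta$, this gives a $(\sigma,\epsilon)$-report within*

$$\tilde O\Big(\frac p{\epsilon^2}+\min\Big\{\frac{\sigma^2}{\epsilon^2}F(\sigma-\epsilon),\ \frac{2^\ell}\sigma\Big\}\Big)$$

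*operations.*

*Proof.* Fix a sample satisfying (3). Consider an itemset $X$ with $n_X>0$ whose least item $a$ is processed by Algorithm 2, and put $r=n_X/n_a=s_S(X)/q$. Imagine the sequence of pilots for $a$ continued indefinitely, and let $j$ index the first pilot containing $X$. Then $j\le\lceil\lambda/r\rceil$ except with probability $e^{-\lambda}$. There are at most $2^\ell N$ such itemsets, so this holds for all of them except with probability $\xi/2$.

In that case $r\le2\lambda/j$. Moreover, if $s_T(X)\ge\sigma$, then $q\ge s_S(X)\ge\sigma/2$. So the least item of $X$ is processed, $j\le J$, and $X$ receives an estimate.

Given the pilots, each estimated itemset uses one binomial count $G(X)$, with parameters $N_j$ and $r$. By Lemma 1, except with probability $\xi$, all these counts satisfy

$$\big|\sqrt{G(X)/N_j}-\sqrt r\big|\le\beta_j:=\sqrt{\lambda/N_j}\le\frac{\epsilon}{20q}\sqrt{j/\lambda}.$$

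Since $j\le J\le4\lambda q/\sigma$, the estimate differs from $s_S(X)=qr$ by at most

$$q\big(2\beta_j\sqrt r+\beta_j^2\big)\le\frac{\sqrt2\,\epsilon}{10}+\frac{\epsilon^2}{100\sigma}<\frac\epsilon4.$$

With (3), every estimate is within $\epsilon/2$ of the true support. So Algorithm 2 returns a report.

By (4), there are at most $8\ell\lambda/\sigma$ pilots in all. Each needs $\tilde O(2^\ell)$ operations for its table and dictionary. The number of further draws for item $a$ is

$$\sum_jN_j\le J+400\lambda^2q^2(1+\ln J)/\epsilon^2.$$

By (4), these numbers total $\tilde O(1/\sigma+p/\epsilon^2)$. Thus Algorithm 2 costs $\tilde O(p/\epsilon^2+2^\ell/\sigma)$. Combine this with the proof of Theorem 1. The total failure probability is at most $3.5\xi<\delta$. □

### 4.2 Lower Bounds

The following bounds use standard counting and two-point arguments. They apply even to algorithms with random access to the window.

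**Theorem 4** *Suppose an algorithm returns a $(\sigma,\epsilon)$-report with probability at least $0.9$ on every window allowed in Section 2.*

1. *On each such window, it writes at least $F(\sigma)$ itemsets with probability at least $0.9$. If $p\ge2\sigma$ and $|I|\ge\ell/\sigma$, some allowed window has $F(\sigma)\ge(2^\ell-1)/(2\sigma)$.*
2. *Let $\mu$ be any distribution on transactions of at most $\ell$ items whose most likely item has probability $q\in[2\sigma,p/3]$. On a single slot of $n\ge1600\ell/\epsilon^2$ independent draws from $\mu$, the algorithm reads more than $q/(100\epsilon^2)$ transactions with probability above $1/2$.*

*Proof.* The first assertion of part 1 follows from the definition of a report. For the second, take $\lfloor1/\sigma\rfloor$ disjoint transactions of length $\ell$, equally often. Every nonempty subset of one of them has support in $[\sigma,2\sigma]$.

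For part 2, let $a$ be the most likely item. Define $\mu'$ by raising the probability of $a$ to $q+3\epsilon$, keeping the conditional distributions given its presence and its absence. Since $3\epsilon\le3q/4$, all item probabilities under $\mu'$ are at most $7p/12$.

Under either distribution, Chebyshev's inequality shows that all item supports are within $\epsilon/4$ of their probabilities, except with probability $16\ell/(n\epsilon^2)\le0.01$. The window is then allowed, and $\{a\}$ is frequent. A report estimates its support below $q+3\epsilon/2$ under $\mu$, and above that value under $\mu'$.

Put $v=\lfloor q/(100\epsilon^2)\rfloor$. Let $A$ be the event that the algorithm reads at most $v$ transactions and lists $\{a\}$ with an estimate below $q+3\epsilon/2$. Then

$$\Pr\nolimits_\mu(A)\ge\Pr\nolimits_\mu\{\text{at most }v\text{ reads}\}-0.11,\qquad\Pr\nolimits_{\mu'}(A)\le0.11.$$

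The event $A$ is determined by the algorithm's random choices and $v$ independent draws. The relative entropy of $\mu'$ with respect to $\mu$ is at most $9\epsilon^2/(q(1-q))\le13.5\epsilon^2/q$. Pinsker's inequality bounds total variation distance by the square root of half the relative entropy. Applied to $v$ draws, it gives

$$\Pr\nolimits_\mu(A)-\Pr\nolimits_{\mu'}(A)\le\sqrt{13.5/200}<0.26.$$

So under $\mu$, the probability of at most $v$ reads is below $0.48$. □

For $p\ge6\sigma$, choose $q=p/3$. When enough items and arrivals are allowed, the worst-case cost of one slot and one request is therefore $p/\epsilon^2+2^\ell/\sigma$, up to the factors hidden in $\tilde O$. In Theorem 2 the second term is also tight window by window, apart from those factors and the difference between $F(\eta)$ and $F(\eta/2)$.

### 4.3 Adaptability

A system is usually given a capacity $C$ rather than an error. It can then choose the error without estimating its workload.

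**Corollary 1** *Given $C\ge2$, $\ell$, $p$, $\delta$ and $n_{\max}$, there is an algorithm that always uses $O(C)$ operations per slot and per request, and that returns estimates together with a bound $\hat\eta$. At any fixed request time, with probability at least $1-\delta$, all itemsets have error at most $\hat\eta$, and $\hat\eta\le2\eta$ for every $\eta\in(0,p]$ with*

$$Q\cdot\big(p/\eta^2+F(\eta/2)\big)\le C.$$

*Here $Q\ge1$ is a fixed polynomial in $\ell$ and $\log(Ckn_{\max}/\delta)$.*

*Proof.* Let $H=\lceil\log_2C\rceil$. Consider Theorem 2 with errors $\eta_i=p2^{-i}$ for $0\le i\le H$, each with failure probability $\delta/(H+1)$. Shed load using the largest of their sample sizes for which the bound (2) is at most $C$, and shed everything if there is none. The stored lists also serve all smaller sample sizes.

On a request, run each available instance for at most $C/(H+1)$ operations. Return the finished one with the smallest $\eta_i$. If none finishes, return the empty list with $\hat\eta=p$. By the union bound, all instances meet Theorem 2 with probability at least $1-\delta$.

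If $\eta$ satisfies the displayed condition, then $1/\eta\le p/\eta^2\le C$, so some $\eta_i$ lies in $[\eta,2\eta)$. For a sufficiently large polynomial $Q$, this instance is available. It also finishes, because $F(\eta_i/2)\le F(\eta/2)$. □

## 5 Related Work

Lossy Counting (Manku & Motwani 2002) bounds the error deterministically but processes every transaction. Dang et al. (2007) combined such pruning with load shedding over a sliding window, and we follow their formulation. Mozafari & Zaniolo (2010) optimize shedding rates across aggregate and mining queries. Sampling from windows is well understood (Babcock et al. 2002), and the scheme of Section 3.2 is a simple variant with a fixed bound on its cost.

For stored data, sampling was analyzed by Toivonen (1996). Chakaravarthy et al. (2009) obtained sample sizes linear in the transaction length. Riondato & Upfal (2014) showed that $O((d+\log(1/\delta))/\epsilon^2)$ transactions suffice, where $d\le\ell$ bounds a VC-dimension. Liberty et al. (2016) proved that samples are nearly optimal in space in many regimes. These results concern the size of the summary. Our improvement is in the time needed to extract the itemsets from it.

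Several of our ingredients are borrowed. FP-growth is due to Han et al. (2000), and merging equal transactions is also central to LCM (Uno et al. 2004). Lemma 4 charges work to infrequent extensions, in the spirit of the border analysis of Mannila & Toivonen (1997). Boley et al. (2011) intersect transactions to draw patterns in proportion to squared frequency. Shah & Meinshausen (2014) search for interactions by random intersection, and Lin & Gao (2021) estimate frequencies from chains of intersections. The square root is the classical variance-stabilizing transformation for counts (Bartlett 1936). The pilots of Algorithm 2 form an $\epsilon$-net in the sense of Haussler & Welzl (1987).

The closest running-time results treat narrower tasks. Campagna & Pagh (2009) find similar *pairs* in time nearly linear in the input plus a sum of similarities divided by the threshold. Kutzkov & Pagh (2014) sample subsets of a fixed size without enumerating them all. We are not aware of an earlier bound that is additive in sample size and output size for itemsets of all lengths.

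## 6 Conclusions

For a stream fixed in advance, the supports of all itemsets in a sliding window can be estimated to a given additive error for the cost of reading a sample plus the cost of writing the answer. This holds up to a polynomial in the transaction length and in logarithms. For a separate threshold $\sigma\le p/6$ and error $\epsilon\le\sigma/2$, the worst-case cost is determined up to the same factors.

The results are theoretical, and we have not evaluated them experimentally. The bound per itemset grows as $\ell^5$ up to logarithms, and we have not tried to optimize this or the constants. We also leave open whether the factor $(\sigma/\epsilon)^2$ in Theorem 1 can be removed while keeping the dependence on the actual output size.
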